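\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\val}[1]{\langle #1 \rangle}

\title{An Elementary Convergence Analysis for\\
  Quantum Maximum Entropy Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Quantum iterative scaling (QIS) and gradient descent (GD) recover a local
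  Hamiltonian from the mean values of its $m$ terms in the Gibbs state.
  Gao, Ji and Wei proved that both converge at the geometric rate
  $1-\Omega(1/m^{2})$ at every constant temperature.
  Their proof rests on Petz's monotonicity theorem and on the strong convexity
  theorem of Anshu, Arunachalam, Kuwahara and Soleimanifar.
  We give a short proof that assumes neither.
  In particular, we prove strong convexity in about a page, from an average over
  local unitaries, a truncation of matrix entries, and the Cauchy--Schwarz
  inequality.
  The argument has explicit constants and applies to every interaction graph of
  bounded degree.
\end{abstract}

\section{Introduction}\label{sec:intro}

Maximum entropy inference selects, among all states with prescribed mean values,
the one of largest entropy~\citep{Jay57}.
The solution is a Gibbs state, and the computational task is to find its
parameters.
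For probability distributions, a standard algorithm is generalized iterative
scaling~\citep{DR72}.

For a quantum many-body system, the same task amounts to learning a Hamiltonian
$\sum_{j=1}^{m}\mu_{j}H_{j}$ from the thermal averages of its terms.
\citet{Ji22} introduced QIS for this purpose and proved that it converges.
The main theorem of \citet[Theorem~4.4]{GJW24} is that QIS, and GD on the dual
problem, converge at the rate $1-\Omega(1/m^{2})$.
They express the Jacobian of each iteration through the Hessian $L$ of the
log-partition function, and then bound $L$ from both sides.
Their upper bound is derived from the monotonicity theorem of \citet{Pet94}.
Their lower bound, which holds most of the difficulty, is quoted from
\citet{AAKS21}.

We keep the reduction to the Hessian and prove both bounds directly, using only
calculus and linear algebra.
The three parts of the proof compare with earlier work as follows.

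\paragraph{Lower Bound for the Hessian.}

The proof in \citet{AAKS21} takes about twenty pages and several appendices.
It uses quantum belief propagation, Lieb--Robinson bounds, and estimates in the
style of \citet{AKL16} on how local operators change the energy.
\citet{AACH26} recently gave a simpler approach, for the SYK model and, in their
Appendix~D, for bounded-degree Hamiltonians.
The scheme set out in their Section~1.2 isolates one coefficient by a twirl and
compares the Gibbs state with locally rotated copies through a Petz--R\'enyi
quantity.
It then passes from the ordinary variance to the Hessian, losing a factor that
grows with the spectral width of the Hamiltonian.
In related work, \citet{Yan26} bounds the Fisher information of a Gibbs sampler
from below with a loss of only $e^{-O(\beta)}$, using a smoothly filtered Pauli
twirl and Lieb--Robinson bounds.

We take the use of a twirl from these papers, and the separation of low and high
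Bohr frequencies from \citet{CR25} and \citet{CAN25}.
Two choices make the proof short.
First, we write the twirl as a commutator, so that it stays bounded even when
the observable is extensive.
Second, we truncate frequencies in the matrix $\xi^{1/2}X$, where $\xi$ is the
Gibbs state and $X$ is local, and measure the error in the Frobenius norm.
In this norm a sharp cutoff is harmless and a single commutator controls the
error.
The Hessian is then bounded in one step, without smooth filters, nested
commutators, quasi-local operators, or an intermediate bound on the ordinary
variance.

\paragraph{Upper Bound for the Hessian.}

\citet[Theorem~4.3]{GJW24} show that $L\preceq P$, where $P$ is the diagonal
matrix of mean values.
We observe that this follows from two familiar inequalities with one-line
proofs: the comparison of the Duhamel two-point function with the ordinary
second moment (see \citealp{DLS78}), and the Schwarz inequality of
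\citet{Kad52}.
For the convergence theorem, the first of these is enough.

\paragraph{Convergence of the Iterations.}

We treat QIS and GD as one iteration.
The diagonal entries of the upper bound show that each step decreases the dual
objective.
This gives convergence from every starting point, so the convergence theorem of
\citet{Ji22} is not needed either.

\section{Preliminary}\label{sec:pre}

We write $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_{2}$ for the
Euclidean or Frobenius norm, and $v\cdot H$ for $\sum_{j}v_{j}H_{j}$.

The system consists of finitely many qudits and has total dimension $d$.
The terms $H_{1},\ldots,H_{m}$ are Hermitian, and $H_{j}$ acts on a set $S_{j}$
of qudits.
For constants $\Delta\ge1$ and $\gamma\in(0,1]$, we assume:
\begin{enumerate}
  \item[(H1)] $\tr H_{j}=0$ and $\norm{H_{j}}\le1$;
  \item[(H2)] $\tr(H_{j}H_{k})=0$ for $j\ne k$, and $\tr(H_{j}^{2})\ge\gamma d$;
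  \item[(H3)] each $S_{j}$ meets $S_{k}$ for at most $\Delta$ indices $k$,
    including $k=j$.
\end{enumerate}
The unknown coefficients satisfy $\abs{\mu_{j}}\le1$.
This covers the setting that \citet{GJW24} inherit from \citet{AAKS21}, in which
the terms are geometrically local members of an orthogonal operator basis on a
finite-dimensional lattice.
The constant $\gamma$ fixes the normalization of the basis.
One can take $\gamma=1$ for Pauli strings, and $\gamma=q^{-r}$ for terms of unit
norm on at most $r$ qudits of dimension $q$.

Let $\xi\succ0$ be a density matrix with eigenvalues $x_{a}$, and write
$\val{O}=\tr(\xi O)$.
Entries of operators always refer to an eigenbasis of $\xi$.
Put
\begin{equation*}
  \omega_{ab}=\ln x_{a}-\ln x_{b},\qquad
  \ell_{ab}=\int_{0}^{1}x_{a}^{s}x_{b}^{1-s}\,ds .
\end{equation*}
The Bogoliubov--Kubo--Mori norm of an operator $W$ is given by
\begin{equation*}
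  \norm{W}_{\xi}^{2}
  =\int_{0}^{1}\tr\bigl(W^{\dagger}\xi^{s}W\xi^{1-s}\bigr)\,ds
  =\sum_{a,b}\ell_{ab}\abs{W_{ab}}^{2}.
\end{equation*}
Both Hessian bounds start from the scalar inequalities
\begin{equation}\label{eq:means}
  \frac{\max(x_{a},x_{b})}{1+\abs{\omega_{ab}}}
  \;\le\;\ell_{ab}\;\le\;\frac{x_{a}+x_{b}}{2}.
\end{equation}
For the left one, add $\ell_{ab}\ge\min(x_{a},x_{b})$ and
$\abs{\omega_{ab}}\,\ell_{ab}=\abs{x_{a}-x_{b}}$.
For the right one, integrate $x_{a}^{s}x_{b}^{1-s}\le sx_{a}+(1-s)x_{b}$.
The left inequality is also used by \citet{AACH26}, with $\abs{\omega_{ab}}$
replaced by its maximum over $a$ and $b$.

\section{Quantum Iterative Scaling}\label{sec:qis}

As in \citet{GJW24}, set $F_{j}=(\I+H_{j})/(2m)$, so that
$0\preceq F_{j}\preceq\I/m$.
For $\lambda\in\real^{m}$, define
\begin{equation*}
  Z(\lambda)=\tr e^{\lambda\cdot F},\qquad
  \xi(\lambda)=e^{\lambda\cdot F}/Z(\lambda),\qquad
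  p_{j}(\lambda)=\tr\bigl(\xi(\lambda)F_{j}\bigr)\in(0,1/m].
\end{equation*}
The Gibbs state of $\mu\cdot H$ at inverse temperature $\beta>0$ is
$\xi(\lambda^{*})$, where $\lambda^{*}=-2m\beta\mu$.
The Hamiltonian inference problem asks for $\lambda^{*}$, given the numbers
$\alpha_{j}=p_{j}(\lambda^{*})$.

Both algorithms have the form $\lambda^{(t+1)}=T(\lambda^{(t)})$, with
\begin{equation*}
  T(\lambda)=\lambda+\delta,\qquad
  \delta_{j}=h(\alpha_{j})-h\bigl(p_{j}(\lambda)\bigr).
\end{equation*}
QIS is the choice $h(x)=\ln x$, and GD with step size $\eta=m$ is the choice
$h(x)=mx$.
In either case,
\begin{equation}\label{eq:h}
  m\le h'(x)\le 1/x\qquad\text{for }0<x\le1/m .
\end{equation}

\section{Convergence Rate}\label{sec:convergence}

At a point $\lambda$, with $\xi=\xi(\lambda)$, define the $m\times m$ matrices
\begin{equation*}
  L=\nabla^{2}\ln Z,\qquad P=\diag(p_{j}),\qquad D=\diag\bigl(h'(p_{j})\bigr).
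\end{equation*}
We first record the derivatives, which are standard and are computed in
Appendix~\ref{sec:proofs}.
The Jacobian formula is that of \citet{GJW24}.

\begin{proposition}\label{prop:derivatives}
  We have $\nabla\ln Z=p$, and the Jacobian of $T$ is $\I-DL$.
  For $v\in\real^{m}$ and $V=v\cdot F$, we have
  $v^{\T}Lv=\norm{V-\val{V}\I}_{\xi}^{2}$.
\end{proposition}

The two bounds on $L$ are proved in Appendices~\ref{sec:upper}
and~\ref{sec:lower}.

\begin{theorem}\label{thm:upper}
  For any operators $F_{j}\succeq0$ with $\sum_{j}F_{j}\preceq\I$ and all
  $\lambda,v\in\real^{m}$,
  \begin{equation*}
    v^{\T}Lv\le\val{(v\cdot F)^{2}}\le v^{\T}Pv .
  \end{equation*}
  In particular, $L\preceq P$.
\end{theorem}

\begin{theorem}\label{thm:lower}
  Assume (H1)--(H3).
  For all $\beta>0$, all $\lambda$ with $\norm{\lambda}_{\infty}\le2m\beta$, and
  all $v\in\real^{m}$,
  \begin{equation*}
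    v^{\T}Lv\ge\frac{c_{\beta}}{m^{2}}\norm{v}_{\infty}^{2},
    \qquad\text{where}\quad
    c_{\beta}=\frac{\gamma^{2}}{64}\,e^{-16\Delta^{4}\beta/\gamma}.
  \end{equation*}
  In particular, $L\succeq(c_{\beta}/m^{3})\,\I$.
\end{theorem}

These give the main theorem of \citet{GJW24}, with an explicit constant.

\begin{theorem}\label{thm:main}
  Assume (H1)--(H3), $\norm{\mu}_{\infty}\le1$ and $\beta>0$.
  Then QIS, and GD with $\eta=m$, converge to $\lambda^{*}$ from every starting
  point.
  The Jacobian of either iteration at $\lambda^{*}$ has all its eigenvalues in
  $[0,\,1-c_{\beta}/m^{2}]$, and
  \begin{equation*}
    \limsup_{t\to\infty}\,\norm{\lambda^{(t)}-\lambda^{*}}_{2}^{1/t}
    \le1-\frac{c_{\beta}}{m^{2}} .
  \end{equation*}
\end{theorem}

\begin{proof}
  Theorem~\ref{thm:lower} holds for every $\beta>0$, so $L\succ0$ at every
  $\lambda$.
  Theorem~\ref{thm:upper} gives $L_{jj}\le\val{F_{j}^{2}}\le p_{j}/m$.
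  By \eqref{eq:h}, therefore,
  \begin{equation}\label{eq:diagonal}
    0<\frac{\partial\,h(p_{j})}{\partial\lambda_{j}}=D_{jj}L_{jj}\le\frac1m
    \qquad\text{at every }\lambda .
  \end{equation}

  \emph{Convergence.}
  The dual objective $f(\lambda)=\ln Z(\lambda)-\alpha\cdot\lambda$ is strictly
  convex, and its gradient $p-\alpha$ vanishes at $\lambda^{*}$.
  Hence its sublevel sets are compact, and $\delta=0$ only at $\lambda^{*}$.
  Suppose $\delta_{j}\ne0$, and let $e_{j}$ be the $j$-th coordinate vector.
  On the segment from $\lambda$ to $\lambda+m\delta_{j}e_{j}$, the value
  $h(p_{j})$ moves toward $h(\alpha_{j})$ by at most $\abs{\delta_{j}}$, by
  \eqref{eq:diagonal}.
  So $\alpha_{j}-p_{j}$ keeps the sign of $\delta_{j}$ inside the segment, and
  $f$ strictly decreases along it.
  Convexity now gives
  \begin{equation*}
    f\bigl(T(\lambda)\bigr)\le\frac1m\sum_{j=1}^{m}f(\lambda+m\delta_{j}e_{j})
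    <f(\lambda)\qquad\text{for }\lambda\ne\lambda^{*}.
  \end{equation*}
  Thus the iterates stay in a compact set.
  By continuity, any limit point $\bar\lambda$ satisfies
  $f(T(\bar\lambda))=\lim_{t}f(\lambda^{(t)})=f(\bar\lambda)$, which forces
  $\bar\lambda=\lambda^{*}$.

  \emph{Rate.}
  Evaluate $D$ and $L$ at $\lambda^{*}$ and put $Q=D^{1/2}LD^{1/2}$.
  By \eqref{eq:diagonal}, $\tr Q\le1$.
  By Theorem~\ref{thm:lower} and \eqref{eq:h},
  $Q\succeq(c_{\beta}/m^{3})D\succeq(c_{\beta}/m^{2})\I$.
  The eigenvalues of $Q$ therefore lie in $[c_{\beta}/m^{2},1]$.
  Since the Jacobian equals $D^{1/2}(\I-Q)D^{-1/2}$, its eigenvalues are as
  claimed.
  In the norm $\norm{y}_{*}=\norm{D^{-1/2}y}_{2}$, differentiability of $T$ at
  $\lambda^{*}$ gives
  \begin{equation*}
    \norm{\lambda^{(t+1)}-\lambda^{*}}_{*}
    \le\Bigl(1-\frac{c_{\beta}}{m^{2}}+o(1)\Bigr)
    \norm{\lambda^{(t)}-\lambda^{*}}_{*}
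    \qquad\text{as }t\to\infty,
  \end{equation*}
  and the last claim follows.
\end{proof}

\section{Discussions}

In the variables $\mu$, Theorem~\ref{thm:lower} reads
\begin{equation*}
  \nabla_{\mu}^{2}\ln\tr e^{-\beta\mu\cdot H}=4m^{2}\beta^{2}L
  \succeq\frac{4\beta^{2}c_{\beta}}{m}\,\I .
\end{equation*}
This recovers Theorem~6 of \citet{AAKS21}, with the same dependence on $m$ and
with an exponent that is linear in $\beta$ where theirs is polynomial.
The factor $1/m$ enters only through
$\norm{v}_{\infty}^{2}\ge\norm{v}_{2}^{2}/m$.
Removing it would give the rate $1-\Omega(1/m)$, which we do not prove here.
No further improvement is possible, because $\tr Q\le1$ makes the spectral
radius of the Jacobian at least $1-1/m$.

For terms on at most $r=O(1)$ qubits, (H2) can be weakened to the condition that
the Gram matrix $\bigl(\tr(H_{j}H_{k})/d\bigr)_{j,k}$ is at least $\gamma\I$.
Indeed, the non-identity Pauli strings supported in some $S_{j}$ number at most
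$4^{r}m$, and they satisfy (H1)--(H3) with constants $4^{r}\Delta$ and $1$.
In this basis, $\mu\cdot H$ has coefficients of size at most $\Delta$, and the
coefficient vector $w$ of $v\cdot H$ satisfies
$\norm{w}_{\infty}^{2}\ge\gamma\norm{v}_{2}^{2}/(4^{r}m)$.
Applying Theorem~\ref{thm:lower} to these strings and rescaling again gives
$L\succeq\Omega(m^{-3})\,\I$, and the rest of the proof is unchanged.

\appendix

\section{Proofs for Convergence Rate}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:derivatives}]
  Duhamel's formula for the derivative of a matrix exponential reads
  \begin{equation*}
    \frac{\partial}{\partial\lambda_{k}}e^{\lambda\cdot F}
    =\int_{0}^{1}e^{s\lambda\cdot F}F_{k}\,e^{(1-s)\lambda\cdot F}\,ds
    =Z\int_{0}^{1}\xi^{s}F_{k}\,\xi^{1-s}\,ds .
  \end{equation*}
  Taking the trace gives $\nabla\ln Z=p$.
  Differentiating $p_{j}=\tr(F_{j}e^{\lambda\cdot F})/Z$ then gives
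  \begin{equation*}
    L_{jk}=\frac{\partial p_{j}}{\partial\lambda_{k}}
    =\int_{0}^{1}\tr\bigl(F_{j}\,\xi^{s}F_{k}\,\xi^{1-s}\bigr)\,ds-p_{j}p_{k}.
  \end{equation*}
  Hence $v^{\T}Lv=\norm{V}_{\xi}^{2}-\val{V}^{2}=\norm{V-\val{V}\I}_{\xi}^{2}$.
  By the chain rule, $\partial\delta_{j}/\partial\lambda_{k}=-h'(p_{j})L_{jk}$,
  so the Jacobian of $T$ is $\I-DL$.
\end{proof}

\section{Upper Bound on the Hessian Matrix}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Let $V=v\cdot F$ and $W=V-\val{V}\I$.
  The computation of $L$ in Appendix~\ref{sec:proofs} is valid for any Hermitian
  $F_{j}$.
  By the right inequality in \eqref{eq:means},
  \begin{equation*}
    v^{\T}Lv=\norm{W}_{\xi}^{2}
    \le\sum_{a,b}\frac{x_{a}+x_{b}}{2}\abs{W_{ab}}^{2}
    =\val{W^{2}}\le\val{V^{2}}.
  \end{equation*}
  For the second claim, take the mean value in
  \begin{align*}
    0\preceq\sum_{j}(v_{j}\I-V)F_{j}(v_{j}\I-V)
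    &=\sum_{j}v_{j}^{2}F_{j}-2V^{2}+V\Bigl(\sum_{j}F_{j}\Bigr)V\\
    &\preceq\sum_{j}v_{j}^{2}F_{j}-V^{2}.\qedhere
  \end{align*}
\end{proof}

\section{Lower Bound on the Hessian Matrix}\label{sec:lower}

We begin with a matrix inequality that makes no reference to locality.

\begin{lemma}\label{lem:commutator}
  Let $\xi\succ0$ be a density matrix and $G=\ln\xi$.
  Suppose that $\norm{X},\norm{U}\le1$ and $\norm{[G,X]},\norm{[G,U]}\le K$.
  Then for every operator $W$ and every $R>0$,
  \begin{equation*}
    \bigl|\tr\bigl(\xi X[W,U]\bigr)\bigr|
    \le\frac{K}{R}\,\norm{[W,U]}+2(1+K)^{2}e^{R/2}\,\norm{W}_{\xi}.
  \end{equation*}
\end{lemma}

\begin{proof}
  Define $N(M)=\norm{M}_{2}+\norm{[G,M]}_{2}$, so that $N(\xi^{1/2})=1$.
  Since $[G,M]_{ab}=\omega_{ab}M_{ab}$, the norm $N$ is monotone in the absolute
  values of the entries of $M$.
  By the Leibniz rule for $[G,\cdot\,]$, multiplying $M$ on either side by $X$
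  or $U$ increases $N(M)$ by a factor of at most $1+K$.
  Moreover,
  \begin{equation}\label{eq:dual}
    \bigl|\tr(M\xi^{1/2}W)\bigr|,\ \bigl|\tr(\xi^{1/2}MW)\bigr|
    \;\le\;N(M)\,\norm{W}_{\xi}.
  \end{equation}
  Indeed, by the left inequality in \eqref{eq:means}, both quantities are at
  most
  $\sum_{a,b}(1+\abs{\omega_{ab}})\abs{M_{ab}}\cdot\sqrt{\ell_{ab}}\,\abs{W_{ba}}$,
  and Cauchy--Schwarz gives \eqref{eq:dual}.

  Now split $\xi^{1/2}X=A+C$, where $A$ keeps the entries with
  $\omega_{ab}\le R$ and $C$ keeps the others.
  Then
  \begin{equation*}
    \tr\bigl(\xi X[W,U]\bigr)
    =\tr\bigl(\xi^{1/2}C[W,U]\bigr)+\tr\bigl(\xi^{1/2}A[W,U]\bigr).
  \end{equation*}
  The first term has absolute value at most $\norm{C}_{2}\,\norm{[W,U]}$, and
  \begin{equation*}
    R\,\norm{C}_{2}\le\norm{[G,\xi^{1/2}X]}_{2}=\norm{\xi^{1/2}[G,X]}_{2}\le K .
  \end{equation*}
  For the second term, let $B=\xi^{1/2}A\,\xi^{-1/2}$.
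  Its entries are $e^{\omega_{ab}/2}A_{ab}$, so $N(B)\le e^{R/2}N(A)$, while
  $N(A)\le N(\xi^{1/2}X)\le1+K$.
  By cyclicity of the trace,
  \begin{equation*}
    \tr\bigl(\xi^{1/2}A[W,U]\bigr)
    =\tr\bigl(UB\,\xi^{1/2}W\bigr)-\tr\bigl(\xi^{1/2}AU\,W\bigr).
  \end{equation*}
  Both $N(UB)$ and $N(AU)$ are at most $(1+K)^{2}e^{R/2}$, so \eqref{eq:dual}
  finishes the proof.
\end{proof}

It remains to write the largest coefficient of a local observable as an average
of the quantities bounded in the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  By scaling, assume $\norm{v}_{\infty}=1$, and fix $j$ with $\abs{v_{j}}=1$.
  Let $W=v\cdot H-\val{v\cdot H}\I$.
  By Proposition~\ref{prop:derivatives},
  $v^{\T}Lv=\norm{W}_{\xi}^{2}/(4m^{2})$.

  Let $S$ be the union of the sets $S_{k}$ that meet $S_{j}$, and let $U$ be a
  Haar-random unitary on the qudits of $S$.
  The map $M\mapsto\E\,U^{\dagger}MU$ is the normalized partial trace over $S$,
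  tensored with the identity on $S$.
  It sends $H_{j}$ to $0$.
  It also sends every product $H_{j}H_{k}$ to $d^{-1}\tr(H_{j}H_{k})\,\I$.
  Indeed, if $S_{k}$ meets $S_{j}$, the product is supported in $S$.
  Otherwise it is a tensor product with the traceless factor $H_{j}$, and both
  expressions vanish.
  By orthogonality,
  \begin{equation}\label{eq:twirl}
    \E\,U^{\dagger}H_{j}[W,U]
    =\E\bigl(U^{\dagger}H_{j}WU\bigr)-\E\bigl(U^{\dagger}H_{j}U\bigr)W
    =v_{j}\,\frac{\tr H_{j}^{2}}{d}\,\I .
  \end{equation}

  At most $\Delta^{2}$ terms have support meeting $S$.
  With $\kappa=2\Delta^{2}$, every operator $O$ on $S$ with $\norm{O}\le1$
  therefore satisfies $\norm{[u\cdot H,O]}\le\kappa\norm{u}_{\infty}$ for all
  $u\in\real^{m}$.
  In particular, $\norm{[W,U]}\le\kappa$.
  Also, $\ln\xi$ differs from $\lambda\cdot H/(2m)$ by a multiple of $\I$, so
  Lemma~\ref{lem:commutator} applies with $X=U^{\dagger}H_{j}$ and
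  $K=\kappa\beta$.
  Taking the mean value of \eqref{eq:twirl} in $\xi$, we obtain
  \begin{equation*}
    \gamma\le\E\,\bigl|\tr\bigl(\xi\,U^{\dagger}H_{j}[W,U]\bigr)\bigr|
    \le\frac{\kappa^{2}\beta}{R}+2(1+\kappa\beta)^{2}e^{R/2}\,\norm{W}_{\xi}.
  \end{equation*}
  Choose $R=2\kappa^{2}\beta/\gamma=8\Delta^{4}\beta/\gamma$.
  The first term on the right is then $\gamma/2$.
  Since $\kappa\ge2$ and $\gamma\le1$, we also have
  $(1+\kappa\beta)^{2}\le e^{2\kappa\beta}\le e^{R/2}$.
  Hence $\norm{W}_{\xi}\ge\frac{\gamma}{4}e^{-R}$, that is,
  $v^{\T}Lv\ge c_{\beta}/m^{2}$.
  The bound $L\succeq(c_{\beta}/m^{3})\I$ follows from
  $\norm{v}_{\infty}^{2}\ge\norm{v}_{2}^{2}/m$.
\end{proof}

\end{document}
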